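# MA-1Bit: Minimax Regret in Dimension, Horizon and Number of Agents for Locally Private Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the minimax regret of cooperative multi-agent reinforcement learning (MARL) under local differential privacy (LDP), with linear mixture transitions and adversarial initial states. For $n$ agents, features of dimension $nd$, horizon $H$, $K$ episodes and privacy level $\epsilon\le1$, it is
$$\widetilde\Theta\big(\min\{HK,\ (nd)^{3/2}H^2\sqrt K/\epsilon\}\big),$$
simultaneously in all five parameters. More generally, suppose that an episode's total reward is at most $\rho$ and the dynamics use $m$ unknown vectors of dimension $D$. Then the rate is $\rho\min\{K,mD^{3/2}\sqrt K/\epsilon\}$, and the horizon enters only through logarithms. Thus time-homogeneous models have horizon-free regret. With factored dynamics, the optimal regret is linear in $n$, or polylogarithmic in $n$ if the agents share parameters. Our algorithm satisfies pure LDP, and only one data-dependent bit leaves the team in each episode.

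## 1 Introduction

A team of devices that serves a person observes a long and sensitive trajectory. Under LDP, all stages and all agents must share one privacy budget. The cost of this constraint therefore depends jointly on the horizon, the dimension and the size of the team.

The MA-LDP paper (Anonymous, 2025) studies this problem for linear mixture transitions. Its main theorem, with Gaussian or Laplace noise, gives regret $\widetilde O((nd)^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$. That paper asks for a better rate, a matching lower bound and the optimal scaling in $n$. We answer all three questions.

**(a) A horizon-free algorithm.** MA-1Bit is $(\epsilon,0)$-private and has regret $\widetilde O(\rho(mD^{3/2}+p^{3/2})\sqrt K/\epsilon)$, where $p$ is the dimension of the unknown reward. It does not divide the privacy budget among stages or agents.

**(b) A jointly matching lower bound.** Every private algorithm has regret $\widetilde\Omega(\rho\min\{K,mD^{3/2}\sqrt K/\epsilon\})$, for every $K$. Two joint actions suffice once $H$ is at least a constant multiple of $\log(mD)$.

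**(c) Optimal scaling with the team.** Up to logarithms, the optimal dependence on $n$ is $n^{3/2}$ in the MA-LDP model, $n$ for factored dynamics, and constant for factored dynamics with shared parameters.

### 1.1 Related Works

The closest work is that of Liao et al. (2021), on which MA-LDP builds. For one agent they give an upper bound $\widetilde O(d^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$ and a lower bound $\Omega(dH^{3/2}\sqrt K/\epsilon)$. Luyo et al. (2021) also obtain a $K^{3/4}$ rate. Richard (2026) and Yang (2026) give recent bounds for tabular models with a mechanism fixed in advance. Our mechanism depends on earlier messages.

For locally private linear contextual bandits, Chen and Rakhlin (2025) obtain $\widetilde O(d^{3/2}\sqrt K/\epsilon)$ with a computationally inefficient method. Chen et al. (2025) obtain $\widetilde O(d^{5/2}\sqrt K/\epsilon)$ efficiently for i.i.d. contexts. We take from the latter the idea of weighting samples by their inverse width under a privately learned preconditioner. Related weights appear in He et al. (2022), and Zhou (2026) combines them with geometry-dependent noise under joint privacy.

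We also use value-targeted regression (Jia et al., 2020) and a total-variance argument in the style of Azar et al. (2017). Non-private horizon-free bounds for linear mixtures are due to Zhang et al. (2021) and Zhou and Gu (2022). Our randomizer is a Gaussian version of the half-space mechanism of Duchi et al. (2018), reduced to one bit by public randomness as in Bassily and Smith (2015). Jin (2026) shows that adaptive action sets can increase regret even without privacy.

## 2 Preliminaries

**Multi-Agent MDP:** There are $n$ agents, a finite set $\mathcal S$ of global states, and a finite joint action set $\mathcal A=\prod_i\mathcal A^i$. At stage $h\in[H]$, all agents observe $s_h$ and choose their components of $a_h$. Agent $i$ alone observes its deterministic reward $r_h^i(s_h,a_h)\ge0$. The next state is drawn from $\mathbb P_h(\cdot\mid s_h,a_h)$.

**Value functions:** The team reward is $\bar r_h=\frac1n\sum_i r_h^i$. Let $V_h^\pi$ be the expected team reward from stage $h$ onward under a joint policy $\pi$, and let $V_h^\star=\max_\pi V_h^\pi$. We write $\mathbb P_hV(s,a)=\sum_{s'}\mathbb P_h(s'\mid s,a)V(s')$.

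**Notation:** Unmarked norms and inner products are Euclidean, hence Frobenius for matrices and tuples of matrices. Throughout, $0<\epsilon\le1$.

## 3 LDP for Decentralized MARL

Each episode $k$ serves one user and has three steps.

1. The server publishes an *instruction*, drawn from a distribution that depends only on the public transcript. It consists of a joint policy $\pi_k$ and a mechanism $\mathcal M_k$.
2. An adversary who knows the MDP and the past chooses the initial state $s_{k,1}$.
3. The agents play $\pi_k$. The mechanism maps the user's *record* (all states, actions and local rewards) to a message, which is added to the transcript.

Initial states are adversarial in Liao et al. (2021) as well, and the MA-LDP paper places no assumption on them.

**Definition 1 (Privacy).** *An algorithm is $(\epsilon,\delta)$-LDP if every mechanism it uses satisfies*
$$\Pr(\mathcal M_k(\mathbf D)\in E)\le e^\epsilon\Pr(\mathcal M_k(\mathbf D')\in E)+\delta$$
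*for all records $\mathbf D,\mathbf D'$ and all measurable sets $E$.*

In the following assumptions, the features, the map $j(\cdot)$ and the constants $\rho>0$ and $B\ge1$ are known.

**Assumption 1 (Rewards).** *Every feasible trajectory satisfies $\sum_h r_h^i\le\rho$ for all $i$. Moreover, $\bar r_h(s,a)=\langle\psi_h(s,a),w^\star\rangle$, where $w^\star\in\mathbb R^p$, $\|\psi_h(s,a)\|\le1$ and $\|w^\star\|\le B\rho$.*

**Assumption 2 (Transitions).** *There are a map $j:[H]\to[m]$ and vectors $\theta_1,\dots,\theta_m\in\mathbb R^D$ of norm at most $B$ such that*
$$\mathbb P_h(s'\mid s,a)=\langle\phi_h(s'\mid s,a),\theta_{j(h)}\rangle.$$
*For every $V:\mathcal S\to[0,1]$, the vector $\phi_{h,V}(s,a)=\sum_{s'}\phi_h(s'\mid s,a)V(s')$ has norm at most $1$.*

We call the indices $j$ *blocks*. The MA-LDP model has $D=nd$, $m=H$ and $\rho=H$. Time-homogeneous dynamics have $m=1$.

**Definition 2 (Regret).** $R_K=\sum_{k=1}^K\big(V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big)$.

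This is regret for the true team reward. The MA-LDP paper defines regret through the agents' estimated rewards, which is why $p$ does not appear in its bound.

## 4 MA-1Bit Algorithm

Divide all rewards by $\rho$, so that $\rho=1$. Treat $\theta_0=w^\star$ as an additional block, and put $D_0=p$ and $D_j=D$ for $j\ge1$. For a failure probability $\alpha\in(0,1)$, set
$$\iota=\Big\lceil\log_2\frac{4(m+1)BKH}{\alpha}\Big\rceil,\qquad C=14\iota,\qquad \kappa=\tanh\frac\epsilon2,$$
$$\sigma=\sqrt{\frac\pi2}\,\frac C\kappa,\qquad \nu=\frac1{13\sqrt{K\iota}},\qquad \eta_j=\frac{\nu}{5\sigma\sqrt{D_j\iota}}.$$

**Algorithm 1 (MA-1Bit).** Initialize $\hat\theta_j=0$ and $U_j=I/B$ for $j=0,\dots,m$. For each user, publish $(\hat\theta_j,U_j)_j$, run Algorithm 2, and then run Algorithm 3.

**Algorithm 2 (User sub-routine).**

1. Every agent sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\omega_h=\|U_0^{-\top}\psi_h\|+\|U_{j(h)}^{-\top}\phi_{h,V_{h+1}}\|,$$
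$$Q_h=\operatorname{clip}_{[0,1]}\big(\langle\psi_h,\hat\theta_0\rangle+\langle\phi_{h,V_{h+1}},\hat\theta_{j(h)}\rangle+2\omega_h\big),\qquad V_h(s)=\max_aQ_h(s,a).$$
2. Each agent plays its component of $\arg\max_aQ_h(s_h,a)$, using a common tie-breaking rule.
3. After the episode, a uniform reporter $i^*\in[n]$ and standard Gaussian matrices $W_j\in\mathbb R^{D_j\times(D_j+1)}$ are drawn publicly and independently. Let $W=(W_j)_j$.
4. The reporter forms two samples $(j,x,y)$ for each stage:
$$\big(0,\ \psi_h(s_h,a_h),\ r_h^{i^*}\big)\quad\text{and}\quad\big(j(h),\ \phi_{h,V_{h+1}}(s_h,a_h),\ V_{h+1}(s_{h+1})\big).$$
For each sample put $u=U_j^{-\top}x$. Let $\ell_h$ be the sum of $\min\{1,\|u\|\}$ over the two samples of stage $h$.
5. Let $\tau$ be the first $h$ with $\ell_1+\dots+\ell_h\ge1$, or $H+1$ if there is none. Keep the stages $h\le\min\{\tau,H\}$. Summing over the kept samples of block $j$ with $u\ne0$, form
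$$X_j=\sum\frac{u}{\max\{\|u\|,\|u\|^2\}}\,\big(u^\top,\ y-\langle x,\hat\theta_j\rangle\big)\in\mathbb R^{D_j\times(D_j+1)}.$$
6. Put $X=(X_j)_j$ and $\widetilde X=X\mathbf 1\{\|X\|\le C\}$. Send $b\in\{-1,1\}$, drawn with
$$\Pr(b=1)=\frac12\Big(1+\frac{\kappa\|\widetilde X\|}{C}\operatorname{sgn}\langle W,\widetilde X\rangle\Big).$$

**Algorithm 3 (Server sub-routine).** For each block $j$:

1. Set $Y_j=\eta_j\sigma\,b\,W_j\mathbf 1\{\|W_j\|_{\rm op}\le5\sqrt{D_j\iota}\}$. Write $Y_j=[A_j,\ v_j]$, where $v_j$ is the last column.
2. Update $U_j\leftarrow(I+A_j)U_j$, and then $\hat\theta_j\leftarrow\hat\theta_j+U_j^{-1}v_j$.

Since $\|Y_j\|_{\rm op}\le\nu\le1/13$, each $U_j$ keeps a positive determinant.

*(Lines 4–6, Algo 2).* The stopping rule bounds the matrix part of $X$. Optimism makes $V_h(s_h)$ a bounded supermartingale, which controls the last columns. The statistic of the whole episode therefore has norm $O(\iota)$ with high probability, regardless of how many stages and blocks contribute.

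*(Algo 3).* The same noisy matrix updates the estimate and its confidence ellipsoid. As a result, the normalized error is a martingale up to a negligible bias, and the confidence radius can remain equal to $2$.

## 5 Main Results

A subscript $k$ indicates the episode and is omitted when clear. Let $\mathbb E_k$ be expectation given everything up to and including the choice of $s_{k,1}$. Define
$$e_{k,j}=U_{k,j}(\theta_j-\hat\theta_{k,j}).$$
Call episode $k$ *good* if $\|e_{k,j}\|\le2$ for all $j$. Let $M_{k,j}\succeq0$ consist of the first $D_j$ columns of $X_{k,j}$. The stopping rule gives
$$L_k:=\sum_{j=0}^m\operatorname{tr}M_{k,j}=\sum_{h\le\min\{\tau,H\}}\ell_h\le3.\tag{1}$$

The four lemmas use the normalization $\rho=1$. The first charges regret to $L_k$.

**Lemma 1.** *In a good episode, $V_h(s_h)\ge\mathbb P_hV_{h+1}(s_h,a_h)$ for all $h$, and*
$$V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\le5\,\mathbb E_kL_k.$$

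The proof is in Appendix A. The next lemma, proved in Appendix B, shows that one bit gives a nearly unbiased update of all blocks at once.

**Lemma 2.** *In a good episode, for every $j$,*
$$\mathbb E_k[X_j]\binom{e_j}{-1}=0\qquad\text{and}\qquad\|\mathbb E_kY_j-\eta_j\mathbb E_kX_j\|\le\frac{\nu}{K\sqrt{D_j}}.$$

The last two lemmas control the errors and the accumulated widths. Their proofs are in Appendix C.

**Lemma 3.** *With probability at least $1-\alpha/2$, all $K$ episodes are good.*

**Lemma 4.** *With probability at least $1-\alpha$, all $K$ episodes are good and $\sum_k\mathbb E_k\operatorname{tr}M_{k,j}\le2D_j\iota/\eta_j$ for every $j$.*

**Theorem 1.** *MA-1Bit is $(\epsilon,0)$-LDP. Under Assumptions 1 and 2, against any adversary, with probability at least $1-\alpha$,*
$$R_K\le c_1\,\iota^3\rho\,\big(mD^{3/2}+p^{3/2}\big)\frac{\sqrt K}{\epsilon},$$
*where $c_1$ is an absolute constant.*

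The proof is in Appendix D.

## 6 Lower Bound for All Mechanisms

The next theorem allows arbitrary messages, randomized history-dependent policies, and full coordination among the agents.

**Theorem 2.** *Let $D,H\ge2$, $1\le m\le H$, $K\ge1$ and $0\le\delta\le1/(200K)$. Suppose that*
$$|\mathcal A|^{\lceil H/3\rceil}\ge10^4m^2D^3.\tag{2}$$
*For every $(\epsilon,\delta)$-LDP algorithm, there are a finite MDP and an adversary such that*
$$\mathbb ER_K\ge c_2\,\rho\min\Big\{K,\ \frac{mD^{3/2}\sqrt K}{\epsilon\log(mD)}\Big\},$$
*where $c_2>0$ is an absolute constant. The MDP satisfies Assumptions 1 and 2 with $B=\sqrt2$ and has known rewards in $[0,\rho/H]$.*

The proof is in Appendix E. The adversary occasionally presents a menu in which one good option is hidden among decoys. The decoys are drawn from a posterior distribution, so they reflect whatever the algorithm has already learned.

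Combining the two theorems, with $\alpha=1/K$ and the trivial bound $R_K\le\rho K$, gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, if $B\ge\sqrt2$ and $p\le m^{2/3}D$, the minimax expected regret is*
$$\widetilde\Theta\big(\rho\min\{K,\ mD^{3/2}\sqrt K/\epsilon\}\big),$$
*where the hidden factors are polylogarithmic in $B,D,H,K$. In particular, it is*

- *$\widetilde\Theta(\min\{HK,(nd)^{3/2}H^2\sqrt K/\epsilon\})$ in the MA-LDP model;*
- *$\widetilde\Theta(\min\{K,(nd)^{3/2}\sqrt K/\epsilon\})$ for time-homogeneous dynamics with total reward at most $1$.*

## 7 Scaling with the Number of Agents

By Corollary 1, growth like $n^{3/2}$ is unavoidable in the MA-LDP model. Additional structure reduces it. Call the dynamics *factored* if $\mathcal S=\prod_i\mathcal S^i$ and
$$\mathbb P_h(s'\mid s,a)=\prod_{i=1}^n\big\langle\phi_h^i(s'^i\mid s,a),\theta_{j(h,i)}\big\rangle,\qquad\theta_1,\dots,\theta_m\in\mathbb R^d.$$
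Each factor must be a probability distribution on $\mathcal S^i$ and satisfy the norm bounds of Assumption 2. It may depend on the entire global state and joint action. The index $j(h,i)$ is $(h,i)$, $h$, $i$ or a constant, so that $m$ is $nH$, $H$, $n$ or $1$.

**Theorem 3.** *For factored dynamics, Theorem 1 holds with $D=d$ and with $nH$ in place of $H$ in $\iota$. Theorem 2 holds with $D=d$ for each of the four values of $m$.*

The proof is in Appendix F. For rewards in $[0,1]$, $p\le d$ and large $K$, the optimal regret is therefore $\widetilde\Theta(nd^{3/2}H^2\sqrt K/\epsilon)$ with separate parameters. It is $\widetilde\Theta(d^{3/2}H^2\sqrt K/\epsilon)$ when the agents share them.

## 8 Comparison of Regret and Privacy

| Result | Privacy | Order of regret |
|---|---|---|
| Liao et al. (2021); MA-LDP, Gaussian | $(\epsilon,\delta)$ | $\widetilde O(D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$ |
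| MA-LDP, Laplace | $(\epsilon,0)$ | $\widetilde O(D^{5/4}H^{5/2}K^{3/4}/\sqrt\epsilon)$ |
| **Theorem 1** | $(\epsilon,0)$ | $\widetilde O(D^{3/2}H^2\sqrt K/\epsilon)$ |
| Liao et al. (2021), lower bound | $(\epsilon,0)$ | $\Omega(DH^{3/2}\sqrt K/\epsilon)$ |
| **Theorem 2** | $(\epsilon,\frac1{200K})$ | $\widetilde\Omega(D^{3/2}H^2\sqrt K/\epsilon)$ |

*Table 1: Bounds for $m=\rho=H$ and $p\le D=nd$. Earlier bounds are as stated by their authors, with $T=KH$. Lower bounds are shown for large $K$.*

**Comparison of regret:** The improvement is not limited to large $K$, because
$$\min\{HK,\ D^{3/2}H^2\sqrt K/\epsilon\}\le D^{3/4}H^{3/2}K^{3/4}/\sqrt\epsilon.$$
Up to logarithms, this is smaller than the MA-LDP bound by a factor $\sqrt D\,H$ for every $K$.

**Bounded and unbounded mechanisms:** The MA-LDP paper asks whether bounded noise can match unbounded noise, and its Theorem 8 asserts pure privacy for additive bounded Laplace noise. That assertion cannot hold, since distinct inputs give outputs with different supports. Our results show that a bounded, non-additive report gives pure privacy and is optimal among all mechanisms up to logarithms.

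## 9 Discussions

**Conclusions.** With adversarial initial states, each unknown $D$-dimensional transition parameter costs $\widetilde\Theta(\rho D^{3/2}\sqrt K/\epsilon)$ regret. The number of stages or agents that use it affects only logarithmic factors.

**Future Works.** We have not optimized the logarithms or treated $\epsilon>1$. We also do not prove that the term $p^{3/2}$ is necessary when it dominates.

**Limitations.** The lower bound needs condition (2) and an adaptive adversary. For fixed or i.i.d. initial states, Theorem 1 applies but need not be tight. Planning enumerates global states and joint actions, as in MA-LDP, and so may take time exponential in $n$.

# Appendix

The published results (G1)–(G3) used below are stated in Appendix G.

## A Proof of Lemma 1

For every $x$ we have $\langle x,\theta_j-\hat\theta_j\rangle=\langle U_j^{-\top}x,e_j\rangle$. In a good episode, Cauchy–Schwarz therefore gives
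$$\min\{1,\ \bar r_h+\mathbb P_hV_{h+1}\}\le Q_h\le\bar r_h+\mathbb P_hV_{h+1}+4\omega_h.\tag{3}$$
The left inequality proves the first claim, since $\bar r_h\ge0$ and $V_{h+1}\le1$.

At every state reachable at stage $h$, we have $V_h^\star\le1$. Backward induction with (3) gives $V_h\ge V_h^\star$ at all such states.

Let $\Delta_h=V_h(s_h)-V_h^{\pi_k}(s_h)$. If $h<\tau$, then $\ell_h<1$, so $\ell_h=\omega_h(s_h,a_h)$. The right inequality in (3) gives
$$\Delta_h\le4\ell_h+\mathbb E_k[\Delta_{h+1}\mid s_1,\dots,s_h]\qquad\text{on }\{h<\tau\}.$$
The event $\{h<\tau\}$ is determined by $s_1,\dots,s_h$. Summing over $h$ yields
$$\Delta_1\le\mathbb E_k\Big[4\sum_{h<\tau}\ell_h+\Delta_\tau\Big].$$
If $\tau=H+1$, then $\Delta_\tau=0$. Otherwise $\Delta_\tau\le1\le L_k$. Hence $\Delta_1\le5\mathbb E_kL_k$, and $V_1^\star\le V_1$ completes the proof. □

## B Proof of Lemma 2

All probabilities in this section are conditional on the start of a good episode.

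**Step 1: The mean.** Each sample satisfies
$$y-\langle x,\hat\theta_j\rangle=\langle u,e_j\rangle+(y-\langle x,\theta_j\rangle).$$
Consequently,
$$X_j=[M_j,\ M_je_j+Z_j],\qquad Z_j=\sum\frac{u}{\max\{\|u\|,\|u\|^2\}}\,(y-\langle x,\theta_j\rangle).$$
The vector coefficients in $Z_j$ have norm at most $1$.

Neither these coefficients nor $\tau$ depends on the reporter, who is uniform given the trajectory. Thus $\mathbb E_kZ_0=0$. Also,
$$\|Z_0\|\le\sum_h(r_h^{i^*}+\bar r_h)\le2.$$

Stack the transition blocks as $Z=(Z_1,\dots,Z_m)$. Then
$$Z=\sum_{h=1}^H\gamma_h\xi_h,\qquad\xi_h=V_{h+1}(s_{h+1})-\mathbb P_hV_{h+1}(s_h,a_h).$$
Here $\gamma_h$ includes the indicator that stage $h$ is kept. It is determined by $s_{1:h}=(s_1,\dots,s_h)$ and has norm at most $1$. So $Z$ is the endpoint of a martingale started at zero whose increments have norm at most $1$. In particular $\mathbb E_kZ=0$. Since $X_j\binom{e_j}{-1}=-Z_j$, the first claim follows.

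**Step 2: A tail bound independent of $H$.** By Lemma 1, $\mathbb P_hV_{h+1}(s_h,a_h)\le V_h(s_h)\le1$. Therefore
$$\mathbb E_k\big[(1-V_{h+1}(s_{h+1}))^2\mid s_{1:h}\big]\ge(1-V_h(s_h))^2+\mathbb E_k[\xi_h^2\mid s_{1:h}].$$
Telescoping gives, for every $t$,
$$\mathbb E_k\Big[\sum_{h\ge t}\xi_h^2\ \Big|\ s_{1:t}\Big]\le1.\tag{4}$$
In particular, $\mathbb E_k\|Z\|^2\le1$.

We now use the John–Nirenberg stopping argument. Starting from time zero, mark each successive time at which the martingale is at distance at least $2$ from its position at the previous mark. By (4) and Doob's maximal inequality, each further mark occurs with conditional probability at most $1/4$. Consecutive marked positions are at distance at most $3$. The event $\|Z\|>3\iota$ thus requires at least $\iota$ marks after time zero, and has probability at most $4^{-\iota}$.

By (1) and $\|e_j\|\le2$,
$$\|X\|\le3\sum_j\operatorname{tr}M_j+\|Z_0\|+\|Z\|\le11+\|Z\|.$$
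It follows that
$$(\mathbb E_k\|X\|^2)^{1/2}\le12,\qquad\Pr(\|X\|>C)\le4^{-\iota}.\tag{5}$$

**Step 3: The bias.** For fixed $T\ne0$, rotational invariance gives $\mathbb E[W\operatorname{sgn}\langle W,T\rangle]=\sqrt{2/\pi}\,T/\|T\|$. Hence $\mathbb E_k[\sigma bW\mid X]=\widetilde X$.

Let $E_j$ be the event $\|W_j\|_{\rm op}>5\sqrt{D_j\iota}$. Applying (G2) with $t=2\sqrt\iota$ gives $\Pr(E_j)\le e^{-2\iota}$. We have
$$\eta_j^{-1}\mathbb E_kY_j-\mathbb E_kX_j=-\mathbb E_k[X_j\mathbf 1\{\|X\|>C\}]-\sigma\mathbb E_k[bW_j\mathbf 1_{E_j}].$$
By (5) and Cauchy–Schwarz, the first term has norm at most $12\cdot2^{-\iota}$. For every unit-norm matrix $T$, Cauchy–Schwarz gives $\mathbb E[|\langle W_j,T\rangle|\mathbf 1_{E_j}]\le e^{-\iota}$. So the second term has norm at most $\sigma e^{-\iota}$.

Since $\sigma\ge12$ and $2^\iota\ge K$,
$$\|\mathbb E_kY_j-\eta_j\mathbb E_kX_j\|\le\frac{2\eta_j\sigma}K\le\frac{\nu}{K\sqrt{D_j}}.\qquad\square$$

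## C Proofs of Lemmas 3 and 4

Let $\chi_k$ indicate that episodes $1,\dots,k$ are all good. It is determined at the start of episode $k$.

### C.1 Proof of Lemma 3

Initially $\|e_{1,j}\|\le1$. The server update gives the exact identity
$$e_{k+1,j}=(I+A_{k,j})e_{k,j}-v_{k,j}=e_{k,j}+Y_{k,j}\binom{e_{k,j}}{-1}.$$
Fix $j$ and put $\zeta_k=\chi_k(e_{k+1,j}-e_{k,j})$. Then $\|\zeta_k\|\le\sqrt5\,\nu$, and Lemma 2 gives $\|\mathbb E_k\zeta_k\|\le\sqrt5\,\nu/K$. By (G1),
$$\Pr\Big(\max_{t\le K}\Big\|\sum_{k\le t}(\zeta_k-\mathbb E_k\zeta_k)\Big\|\ge\frac12\Big)\le2\exp\Big(-\frac1{160K\nu^2}\Big)\le2e^{-\iota}.$$
The union of these events over $j$ has probability at most $2(m+1)e^{-\iota}\le\alpha/2$. Outside it, $\chi_k=1$ implies
$$\|e_{k+1,j}\|\le1+\tfrac12+\sqrt5\,\nu\le2\quad\text{for all }j.$$
Induction completes the proof. □

### C.2 Proof of Lemma 4

Fix $j$ and omit it from the matrices. We compare two bounds on $\log\det U_{K+1}$.

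**Step 1: The determinant is not large.** Each sample satisfies $u^\top U_k=x^\top$ and $\|x\|\le1$. A block has at most $H$ samples in an episode, so $\|M_kU_k\|\le H$. On $\{\chi_k=1\}$, Lemma 2 gives
$$\begin{aligned}
\mathbb E_k\|U_{k+1}\|^2&\le(1+\nu^2)\|U_k\|^2+2\langle U_k,\mathbb E_k[A_k]U_k\rangle\\
&\le(1+\nu^2+2\nu/K)\|U_k\|^2+2\eta_jH\|U_k\|\\
&\le(1+2/K)\|U_k\|^2+H^2.
\end{aligned}$$
The last line uses $\nu^2+2\nu/K\le1/K$, the inequality $2\eta_jH\|U_k\|\le\|U_k\|^2/K+K\eta_j^2H^2$, and $K\eta_j^2\le1$.

Since $\chi_k$ is nonincreasing, iteration gives
$$\mathbb E[\chi_K\|U_{K+1}\|^2]\le e^2(D_j+KH^2)\le15D_jKH^2.$$
By Markov's inequality, $\chi_K\|U_{K+1}\|^2\le15D_jKH^2e^\iota$ except with probability $e^{-\iota}$. When this holds and $\chi_K=1$, the AM–GM inequality for the squared singular values gives
$$\log\frac{\det U_{K+1}}{\det U_1}\le\frac{D_j}2\log\big(15B^2KH^2e^\iota\big)\le\frac32D_j\iota.\tag{6}$$

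**Step 2: Widths increase the determinant.** Because $|\operatorname{tr}A_k^r|\le D_j\nu^r$,
$$\log\det(I+A_k)=\sum_{r\ge1}\frac{(-1)^{r+1}}r\operatorname{tr}A_k^r\ge\operatorname{tr}A_k-D_j\nu^2.\tag{7}$$
Each $\operatorname{tr}A_k$ lies in $[-D_j\nu,D_j\nu]$. By Azuma–Hoeffding, except with probability $e^{-\iota}$,
$$\sum_k(\mathbb E_k\operatorname{tr}A_k-\operatorname{tr}A_k)\le D_j\nu\sqrt{2K\iota}=\frac{\sqrt2}{13}D_j.\tag{8}$$
In a good episode, Lemma 2 also gives $\eta_j\mathbb E_k\operatorname{tr}M_k\le\mathbb E_k\operatorname{tr}A_k+\nu/K$. Summing and applying (6)–(8),
$$\eta_j\sum_k\mathbb E_k\operatorname{tr}M_k\le\frac32D_j\iota+KD_j\nu^2+\frac{\sqrt2}{13}D_j+\nu\le2D_j\iota.$$
The additional failure probability over all blocks is at most $2(m+1)e^{-\iota}\le\alpha/2$. Combine this with Lemma 3. □

## D Proof of Theorem 1

**Privacy.** The message is $(i^*,W,b)$, and $(i^*,W)$ is independent of the record. Given this pair, each value of $b$ has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, for every record. The likelihood ratio is therefore at most $(1+\kappa)/(1-\kappa)=e^\epsilon$. This holds whether or not the episode is good.

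**Regret.** On the event of Lemma 4, Lemma 1 and (1) give
$$\frac{R_K}\rho\le5\sum_{j=0}^m\sum_{k=1}^K\mathbb E_k\operatorname{tr}M_{k,j}\le10\iota\sum_{j=0}^m\frac{D_j}{\eta_j}=650\,\sigma\iota^2\sqrt K\sum_{j=0}^mD_j^{3/2}.$$
Since $\kappa\ge\epsilon\tanh(1/2)$, we have $\sigma\le40\iota/\epsilon$. □

## E Proof of Theorem 2

### E.1 The instances

Set
$$q=D-1,\qquad t=\lceil H/3\rceil,\qquad N=10^4m^2D^3,\qquad\Lambda=\log(2N).$$
Assign blocks to stages cyclically. The stages $t,\dots,2t-1$ contain $m'=\min\{m,t\}\ge m/3$ distinct blocks. Relabel these as $g\in[m']$, and choose for each a stage $h_g$ in this range that uses it.

For $\vartheta=(\vartheta_1,\dots,\vartheta_{m'})\in[-1,1]^{m'q}$, put $\theta_g=(1,\vartheta_g/\sqrt q)$. All other blocks equal $(1,0)$. Every parameter has norm at most $\sqrt2$.

An initial state is either *idle* or a *menu* $s=(g,z_1,\dots,z_N)$, with $z_l\in\{-1,1\}^q$. Later states store the initial state, a clock, the first $t$ joint actions and a flag that is initially unset. By (2), there is a surjection $\mathcal A^t\to[N]$, through which these actions select an index $l$.

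After a menu, the transition at clock time $h_g$ sets the flag to $y\in\{-1,1\}$. Its feature and probability are
$$\phi(y\mid z_l)=\frac12\Big(1,\frac{yz_l}{\sqrt q}\Big),\qquad\langle\phi(y\mid z_l),\theta_g\rangle=\frac12\Big(1+\frac{y\langle z_l,\vartheta_g\rangle}q\Big).$$
All other transitions are deterministic, with feature $(1,0)$ at the successor and zero elsewhere. For any numbers $F_+,F_-$,
$$\Big\|\sum_yF_y\,\phi(y\mid z)\Big\|^2=\frac{F_+^2+F_-^2}2.\tag{9}$$
Thus Assumption 2 holds.

Every agent receives $\rho/H$ at each stage $2t,\dots,H$ if the flag is $+1$, and nothing otherwise. This known reward satisfies Assumption 1 with an indicator feature. There are $H-2t+1\ge H/6$ such stages. The regret of selecting $l$ is therefore at least
$$\frac\rho{12}\max_{l'}\frac{\langle z_{l'}-z_l,\vartheta_g\rangle}q.\tag{10}$$

### E.2 Reduction to bounded densities

Fix an instruction, and let $\pi(l\mid s)$ be its probability of selecting $l$. Given $(s,l,y)$, the law of the record does not depend on $\vartheta$. Neither does the law $P_{s,l,y}$ of the message, nor its law $\lambda$ after an idle start. These laws are mixtures over records, so each pair $(P_{s,l,y},\lambda)$ satisfies the privacy inequality in both directions.

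We use a standard clipping reduction; compare Cheu et al. (2019). Write $P=P_{s,l,y}$. Let $f_0$ be the density of its absolutely continuous part with respect to $\lambda$, clipped to $[e^{-\epsilon},e^\epsilon]$. By privacy, $(P-f_0\lambda)_+$ and $(f_0\lambda-P)_+$ each have mass at most $\delta$.

If $\int f_0\,d\lambda<1$, raise $f_0$ toward $e^\epsilon$ until its integral is $1$. This does not increase the first mass. If the integral exceeds $1$, lower it toward $e^{-\epsilon}$, which does not increase the second. In either case we obtain a probability density $f(o\mid s,l,y)$, over messages $o$, such that
$$\mathrm{TV}(P_{s,l,y},f\lambda)\le\delta,\qquad f\ge\tfrac13,\qquad|f-1|\le2\epsilon.\tag{11}$$
We call these the *clipped mechanisms*.

### E.3 Null and planted menus

Let $\mathcal C$ be the class of distributions on $[-1,1]^{m'q}$ whose density is $e^{-\|\vartheta\|^2/2}$ times a log-concave function. Fix $\mu\in\mathcal C$, with mean $\bar\vartheta$, and fix a block $g$.

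- A *hint for $\vartheta$* is a vector in $\{-1,1\}^q$ with independent coordinates and mean $(\vartheta_g-\bar\vartheta_g)/2$.
- A *decoy* is a hint for a fresh draw from $\mu$.
- A *null menu* consists of $N$ independent decoys.
- A *planted menu for $\vartheta$* replaces the decoy at a uniform position $J$ by a hint for $\vartheta$.

**Lemma 5.** *(i) For every $w\in\mathbb R^q$, a null menu satisfies $\mathbb E\max_l|\langle w,z_l\rangle|\le2\sqrt\Lambda\,\|w\|$.*

*(ii) If $\Psi$ maps menus into a Euclidean unit ball, then*
$$\mathbb E_{\vartheta\sim\mu}\big\|\mathbb E_{\rm planted}[\Psi\mid\vartheta]-\mathbb E_{\rm null}\Psi\big\|^2\le\frac1N.$$

*Proof.* (i) The class $\mathcal C$ is closed under exponential tilting. By (G3), the log moment generating function of $\mu$ therefore has Hessian at most $I$. Together with Hoeffding's lemma, this shows that a decoy satisfies
$$\mathbb Ee^{\langle w,z\rangle}\le e^{\|w\|^2/2}e^{\|w\|^2/8}\le e^{\|w\|^2}.$$
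For unit $w$ and $a>0$, Jensen's inequality gives $\mathbb E\max_l|\langle w,z_l\rangle|\le(\Lambda+a^2)/a$. Take $a=\sqrt\Lambda$.

(ii) Let $\vartheta^{(1)},\dots,\vartheta^{(N)}$ be the independent draws underlying a null menu. Put
$$\Psi_l(\vartheta)=\mathbb E_{\rm null}[\Psi\mid\vartheta^{(l)}=\vartheta]-\mathbb E_{\rm null}\Psi.$$
The variables $\Psi_l(\vartheta^{(l)})$ are the Hájek projections of $\Psi$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\sum_l\mathbb E_\mu\|\Psi_l\|^2\le1$. The difference in the statement equals $\frac1N\sum_l\Psi_l(\vartheta)$, so Jensen's inequality completes the proof. □

### E.4 Little is learned from null menus

Draw $\vartheta$ from the distribution $\mu_1$ with density proportional to $e^{-\|\vartheta\|^2/2}$ on the cube. Each coordinate has mean zero and density at least $e^{-1/2}/2$ on $[-1,1]$. Hence $\mathbb E\|\vartheta\|^2\ge m'q/5$. Set
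$$\beta=\min\Big\{1,\ \frac{m'q^{3/2}}{1200\,\Lambda\epsilon\sqrt K}\Big\}.$$

Define an auxiliary experiment $\mathsf P^0$ that uses the clipped mechanisms. In episode $k$, let $\mu_k$ be the posterior of $\vartheta$ given the transcript, and let $\bar\vartheta_k$ be its mean. The initial state is idle with probability $1-\beta$. Otherwise it is a null menu for $\mu_k$, with $g$ uniform in $[m']$. Observing an instruction does not change the posterior.

Fix the transcript, including the $k$-th instruction, and define
$$\Psi_o(s)=\sum_l\pi(l\mid s)\sum_y\big(f(o\mid s,l,y)-1\big)\phi(y\mid z_l).$$
By (9) and (11), $\|\Psi_o\|\le2\epsilon$. With respect to $\lambda$, the next message has density
$$f^0(o\mid\vartheta)=1+\frac\beta{m'}\sum_g\big\langle\mathbb E_{\rm null}[\Psi_o\mid g],\theta_g\big\rangle.\tag{12}$$
This is affine in $\vartheta$. It is at least $1/3$ on the cube, being a mixture of densities with that property. Positive affine functions are log-concave, so induction gives $\mu_k\in\mathcal C$ for all $k$.

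For a unit vector $w$, Lemma 5(i) gives
$$|\langle w,\nabla_{\vartheta_g}f^0\rangle|\le\frac{2\beta\epsilon}{m'q}\,\mathbb E\max_l|\langle w,z_l\rangle|\le\frac{4\beta\epsilon\sqrt\Lambda}{m'q}.$$
Hence $\|\nabla f^0\|^2\le16\beta^2\epsilon^2\Lambda/(m'q^2)$. By Bayes' rule,
$$\bar\vartheta_{k+1}-\bar\vartheta_k=\frac{\operatorname{Cov}(\mu_k)\nabla f^0}{f^0(o\mid\bar\vartheta_k)}.$$
By (G3), this increment has norm at most $3\|\nabla f^0\|$. The posterior means form a martingale started at zero. For every $k\le K$, therefore,
$$\mathbb E^0\|\bar\vartheta_k\|^2\le\frac{144K\beta^2\epsilon^2\Lambda}{m'q^2}\le10^{-4}\,\frac{m'q}\Lambda.\tag{13}$$

### E.5 Planting is undetectable

The actual adversary computes $\mu_k$ by the same function of the transcript as in $\mathsf P^0$. It uses the same probability $\beta$ and a uniform block, but presents planted menus for the true $\vartheta$.

Let $\mathsf P^1$ be the resulting law with the clipped mechanisms, and $\mathsf P$ the law with the original mechanisms. We regard $\mathsf P^0,\mathsf P^1,\mathsf P$ as laws of $\vartheta$ and the public transcript.

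Under $\mathsf P^1$, the message density $f^1\ge1/3$ is given by (12) with planted expectations. Lemma 5(ii), Jensen's inequality over $g$, and $\|\theta_g\|^2\le2$ give
$$\mathbb E_{\vartheta\sim\mu_k}\big(f^1(o\mid\vartheta)-f^0(o\mid\vartheta)\big)^2\le\frac{8\beta^2\epsilon^2}N\quad\text{for every }o.$$
Under $\mathsf P^0$, the conditional law of $\vartheta$ before the $k$-th message is exactly $\mu_k$. The two experiments have the same prior and the same instruction kernels. The chain rule and $\mathrm{KL}\le\chi^2$ thus yield
$$\mathrm{KL}(\mathsf P^0\|\mathsf P^1)\le\frac{24K\beta^2\epsilon^2}N\le2\cdot10^{-9}.$$
By (11), an episode-by-episode coupling gives $\mathrm{TV}(\mathsf P^1,\mathsf P)\le K\delta$. Pinsker's inequality now implies
$$\mathrm{TV}(\mathsf P^0,\mathsf P)\le10^{-4}+K\delta\le0.0051.\tag{14}$$

### E.6 The regret

Fix $\vartheta$ and the transcript up to the $k$-th instruction. Let $\Gamma_k\in[-2,2]$ be the expectation of $\langle z_J-z_l,\vartheta_g\rangle/q$ over a uniform $g$, a planted menu $s$, and $l\sim\pi(\cdot\mid s)$. By (10),
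$$\mathbb ER_K\ge\frac{\rho\beta}{12}\sum_k\mathbb E_{\mathsf P}\Gamma_k.$$

Since $\Gamma_k$ is a function of $\vartheta$ and the transcript, we may first evaluate it under $\mathsf P^0$. By (13), the planted option contributes
$$\frac{\mathbb E^0\langle\vartheta-\bar\vartheta_k,\vartheta\rangle}{2m'q}=\frac{\mathbb E\|\vartheta\|^2-\mathbb E^0\|\bar\vartheta_k\|^2}{2m'q}\ge0.099.$$

For the selected option, apply Lemma 5(ii) to $\Psi(s)=\sum_l\pi(l\mid s)z_l/\sqrt q$. Because $\|\vartheta_g\|/\sqrt q\le1$, replacing the planted menu by a null menu changes the mean of $\langle z_l,\vartheta_g\rangle/q$ by at most $N^{-1/2}\le0.01$.

Given the transcript, a null menu and the index selected from it are independent of $\vartheta$. By Lemma 5(i), Cauchy–Schwarz and (13), the mean for a null menu is at most
$$\frac1{m'q}\sum_g\mathbb E^0\max_l\langle z_l,\bar\vartheta_{k,g}\rangle\le\frac{2\sqrt\Lambda}q\sqrt{\frac{\mathbb E^0\|\bar\vartheta_k\|^2}{m'}}\le0.02.$$

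Hence $\mathbb E^0\Gamma_k\ge0.069$. By (14), $\mathbb E_{\mathsf P}\Gamma_k\ge0.069-4(0.0051)\ge0.04$. The regret averaged over $\mu_1$ is thus at least $\rho\beta K/300$, and some fixed $\vartheta$ has at least this expected regret. The theorem follows from $m'\ge m/3$, $q\ge D/2$ and $\Lambda=O(\log(mD))$. □

## F Proof of Theorem 3

**Upper bound.** Split stage $h$ into sub-stages $(h,1),\dots,(h,n)$. The joint action is chosen and the rewards are paid at $(h,1)$. At the other sub-stages, actions have no effect, and rewards and reward features are zero.

The augmented state stores $(s_h,a_h)$ and the coordinates of $s_{h+1}$ drawn so far. Sub-stage $(h,i)$ draws coordinate $i$ from its factor. Its transition is linear in $\theta_{j(h,i)}$ and satisfies the feature bound.

This gives an MDP of horizon $nH$ that satisfies Assumptions 1 and 2 with the same $\rho$ and $m$, and with $D=d$. It has the same policies and initial values as the original MDP. Every agent can reconstruct its trajectory from the global states and the common policy. Theorem 1 therefore applies.

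**Lower bound.** For each of the four index patterns, the stages $t,\dots,2t-1$ contain $m'\ge m/3$ distinct blocks. For each such block $g$, choose a pair $(h_g,i_g)$ that uses it, with $h_g$ in this range.

Give every agent a local copy of the state from Appendix E.1. After a menu for $g$, only agent $i_g$ sets its flag, at time $h_g$, using the feature $\phi(y\mid z_l)$. Every other local transition is deterministic. The reward is paid if some flag equals $+1$.

These dynamics are factored. Both the law of $y$ and the bound (10) are unchanged, so Appendices E.2–E.6 apply with $D=d$. □

## G Some Useful Results

**(G1)** (Pinelis, 1994, Theorem 3.5.) Let $(S_k)_{k\le K}$ be a martingale in a Euclidean space with $S_0=0$ and $\|S_k-S_{k-1}\|\le a$ almost surely. For every $r>0$,
$$\Pr\Big(\max_{k\le K}\|S_k\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2Ka^2}\Big).$$

**(G2)** (Davidson and Szarek, 2001, Theorem II.13.) If $W$ is an $a\times b$ matrix with independent standard Gaussian entries, then for every $t\ge0$,
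$$\Pr\big(\|W\|_{\rm op}>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2}.$$

**(G3)** (Brascamp and Lieb, 1976, Theorem 5.1.) A probability density proportional to $e^{-\|x\|^2/2}F(x)$, with $F\ge0$ log-concave, has covariance matrix at most $I$.
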